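# Resilience of Continuous-Time ARC-P with Constant Link Delays Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which networks reach resilient consensus when each link has a known constant delay. The normal nodes run the Adversarial Robust Consensus Protocol (ARC-P) in continuous time, and at most $F$ malicious nodes broadcast uniformly continuous signals. Without delays, the exact condition is known to be $(F+1,F+1)$-robustness. We show that this condition remains exact for all constant delays if $F\le 3$. For every fixed $F\ge 4$, resilience is undecidable for delays of the form $p+q\sqrt2$ with integers $p,q$. If $F$ is part of the input, resilience is undecidable even when the delays take only two prescribed values. Both statements hold for undirected $(F+1,F+1)$-robust graphs. The uniform continuity assumption is essential to the second statement: against all continuous malicious signals, the two-delay problem is PSPACE-complete.

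## I. INTRODUCTION

Agents in a large network must often agree on a quantity although some of them have been compromised. Local filtering is an inexpensive defense. In ARC-P [3], each node discards up to $F$ of the highest and $F$ of the lowest values it receives, and moves toward the rest. The success of such rules is governed by *network robustness* [2], [4]. LeBlanc, Zhang, Sundaram, and Koutsoukos [1] proved that ARC-P withstands $F$ malicious nodes exactly when the graph is $(F+1,F+1)$-robust.

Their continuous-time theorem places two restrictions on a malicious node. All of its out-neighbors hear the same value at the same instant, and that value is uniformly continuous in time. The first restriction is an idealization, since a broadcast reaches different receivers with different latencies. The second is introduced in [1] as a technical assumption, and later work also considers merely continuous adversaries [5].

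Delays have mostly been studied in a worst-case form. With bounded time-varying delays, a malicious node can show different values to different neighbors. In the discrete-time models of [6]–[8], $(2F+1)$-robustness is then sufficient and $(F+1,F+1)$-robustness is necessary. A tight condition for Byzantine nodes is given in [9], and continuous-time protocols with delays are studied in [10]. These results do not tell a designer whether a *given* network with *given* latencies is safe. One would expect a finite test, if an expensive one. Checking $r$-robustness is coNP-complete [11], and consensus under arbitrary switching among finitely many stochastic matrices is NP-hard but decidable [12].

In this paper we ask whether such a test exists under the $F$-total threat model of [1], and we find that it depends on $F$. For $F\le3$, constant delays do not affect resilience (Corollary 1). For each fixed $F\ge4$, no algorithm decides resilience for delays $p+q\sqrt2$. With $F$ unrestricted, two distinct delay values already make the problem undecidable (Theorem 3). If uniform continuity is weakened to continuity, the two-delay problem becomes PSPACE-complete (Theorem 4). We know of no earlier undecidability result for the convergence of a local filtering rule with constant delays.

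The proofs use several older ideas. Storing an unbounded word in one unit of dense time is standard in the theory of timed systems [13], [14]. We reduce from the word problem for Thue systems [15], and we follow Wrochna [16] in simulating padded rewriting rules by changes to single symbols. The difficulty here is that the adversaries can be constrained only by time-invariant threshold conditions. These conditions cannot specify an initial state or a direction of computation, and their number of signals is limited to $F$.

Sections II and III describe the model and the protocol. Section IV introduces the obstruction to consensus and a construction of networks. Section V contains the main results, Section VI gives two examples, and Section VII discusses what remains open.

## II. PROBLEM FORMULATION

A *network* is a finite simple digraph $\mathcal D=\{\mathcal V,\mathcal E\}$ on $n\ge2$ nodes, with a delay $\tau_{ij}\ge0$ on each edge $(j,i)$. It is *undirected* if every edge has a reverse edge with the same delay. The in-neighbors of $i$ form the set $\mathcal V_i$. We fix an integer $0\le F<n$ and a number $T>0$ that bounds all delays. Throughout, $\psi(y)=\min\{1,\max\{0,y\}\}$.

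### A. Update Model

Each node $j$ has a continuous value $x_j[t]\in\mathbb R$ for $t\ge-T$. At time $t$, node $i$ receives $x_j[t-\tau_{ij}]$ from each $j\in\mathcal V_i$. The nodes are divided into a set $\mathcal N$ of normal nodes and a set $\mathcal A$ of malicious nodes. Normal nodes have arbitrary continuous histories on $[-T,0]$ and follow ARC-P afterward.

### B. Threat Model

We use the $F$-total model, $|\mathcal A|\le F$. A malicious node knows the network and the delays. It chooses one continuous signal, which every out-neighbor receives with the delay of its own link.

### C. Resilient Asymptotic Consensus

Let $M[t]$ and $m[t]$ be the largest and smallest values taken by normal nodes during $[t-T,t]$. An execution achieves *resilient asymptotic consensus* if the normal values stay in $[m[0],M[0]]$ and converge to a common limit.

**Definition 1.** A network is **resilient** if resilient asymptotic consensus is achieved in every execution with at most $F$ malicious nodes whose signals are uniformly continuous. It is **strongly resilient** if the same holds for all continuous signals.

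With zero delays, resilience is the property characterized in [1].

## III. CONSENSUS ALGORITHM

Among the received values strictly above its own, a normal node $i$ removes the $F$ largest, or all of them if there are fewer than $F$. It treats the values strictly below its own symmetrically. Let $\mathcal R_i[t]$ be the set of removed neighbors. Then $x_i$ is locally absolutely continuous on $[0,\infty)$ and, for almost every $t\ge0$,

$$\dot x_i[t]=\sum_{j\in\mathcal V_i\setminus\mathcal R_i[t]}w_{ij}[t]\,\bigl(x_j[t-\tau_{ij}]-x_i[t]\bigr),\qquad 0<\alpha\le w_{ij}[t]\le\beta. \tag{1}$$

Our convergence results cover all such executions. Our attacks work with equal constant weights, for which the right side is Lipschitz and solutions exist for all time. Put $B=n\beta$. Both lemmas below have mirror images for lower bounds.

**Lemma 1.** *Suppose that (1) holds at time $t$, that $y\ge x_i[t]$, and that at most $F$ values received by $i$ exceed $y$. Then $\dot x_i\le B(y-x_i)$. If, in addition, at least $F+1$ received values are at most $y-\eta$, where $\eta>0$, then $\dot x_i\le B(y-x_i)-\alpha\eta$.*

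*Proof.* All values above $y$ are removed, so $\dot x_i\le(n-1)\beta(y-x_i)$. This gives the first claim, and also the second if $x_i\le y-\eta$. If $x_i>y-\eta$, one of the $F+1$ low values is kept, and its term is at most $\beta(y-x_i)-\alpha\eta$. ∎

**Lemma 2.** *For nonempty $\mathcal S\subseteq\mathcal N$ and $t\ge t_0\ge0$, let $\bar x[t]=\max\{x_i[s]: i\in\mathcal S,\ t_0-T\le s\le t\}$. Then $\bar x$ has derivative zero at almost every $t$ at which each node of $\mathcal S$ receives at most $F$ values above $\bar x[t]$. In particular, $M$ is nonincreasing and $m$ is nondecreasing.*

*Proof.* The function $\bar x$ is nondecreasing and locally absolutely continuous. Almost everywhere, its derivative is either zero or equal to $\dot x_i[t]$ for some $i\in\mathcal S$ with $x_i[t]=\bar x[t]$. Apply Lemma 1. For the last claim, take $\mathcal S=\mathcal N$. ∎

Thus the safety requirement always holds. By Lemma 1, the normal values are also Lipschitz on $[0,\infty)$.

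## IV. ROBUST NETWORK TOPOLOGIES

### A. Robustness and Stalemates

For $\mathcal S\subseteq\mathcal V$, let $\mathcal X_{\mathcal S}$ be the set of nodes in $\mathcal S$ with at least $F+1$ neighbors outside $\mathcal S$. The digraph is *$(F+1,F+1)$-robust* [1] if all disjoint nonempty sets $\mathcal S,\mathcal S'$ satisfy $\mathcal X_{\mathcal S}=\mathcal S$, or $\mathcal X_{\mathcal S'}=\mathcal S'$, or $|\mathcal X_{\mathcal S}|+|\mathcal X_{\mathcal S'}|\ge F+1$. With delays, we need an obstruction that may vary in time.

**Definition 2.** A **stalemate** consists of disjoint sets $\mathcal A,\mathcal S_0,\mathcal S_1$, with $|\mathcal A|\le F$ and $\mathcal S_0,\mathcal S_1$ nonempty, and functions $u_j:\mathbb R\to[0,1]$ for $j\in\mathcal V$. We require $u_j\equiv b$ for $j\in\mathcal S_b$, $u_j\equiv\frac12$ for $j\notin\mathcal A\cup\mathcal S_0\cup\mathcal S_1$, and

$$\bigl|\{j\in\mathcal V_i: u_j(t-\tau_{ij})\ne b\}\bigr|\le F\qquad(b\in\{0,1\},\ i\in\mathcal S_b,\ t\in\mathbb R). \tag{2}$$

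The stalemate is **uniform** if all $u_j$ are uniformly continuous, and **static** if all are constant.

The existence of each kind of stalemate is unchanged if we add a common constant to all delays or multiply them by a positive constant. Hence any two distinct delay values can be normalized to $0$ and $1$.

**Lemma 3.** *A static stalemate exists if and only if $\mathcal D$ is not $(F+1,F+1)$-robust.*

*Proof.* If $\mathcal T_0,\mathcal T_1$ violate robustness, take $\mathcal A=\mathcal X_{\mathcal T_0}\cup\mathcal X_{\mathcal T_1}$, $\mathcal S_b=\mathcal T_b\setminus\mathcal A$, and $u_j\equiv b$ on $\mathcal T_b$. Conversely, given a static stalemate, the sets $\mathcal T_b=\{j:u_j\equiv b\}$ satisfy $\mathcal X_{\mathcal T_b}\subseteq\mathcal A$. They therefore violate robustness. ∎

A *$b$-clause* on functions $u_k:\mathbb R\to[0,1]$ is a requirement

$$\bigvee_{k\in J}\ u_k(t-h_k)=b\qquad\text{for all }t\in\mathbb R,$$

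where $b\in\{0,1\}$, $J$ is nonempty, and the *lags* $h_k$ are nonnegative. Each variable occurs at most once in a clause. A *clause system* is a finite set of clauses.

For fixed $\mathcal A,\mathcal S_0,\mathcal S_1$, condition (2) is a clause system on $(u_k)_{k\in\mathcal A}$. Indeed, let $i\in\mathcal S_b$ have $o_i\le F$ neighbors outside $\mathcal A\cup\mathcal S_b$. Then (2) consists of one $b$-clause, with lags $\tau_{ik}$, for each set of $F+1-o_i$ malicious neighbors of $i$.

**Proposition 1.** *If all delays are equal or $F\le2$, a network with a stalemate has a static one. If $F=3$, a network with a uniform stalemate has a static one.*

*Proof.* For equal delays, freeze all $u_j$ at one instant. Otherwise, consider the clause system on $\mathcal A$. A clause with one variable makes that variable constant, and we substitute its value. So assume every clause has at least two variables. If at most two variables remain, giving them different Boolean values is a constant solution.

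Suppose three variables remain and there is no constant solution. Each of the six assignments in $\{0,1\}^3$ other than $000$ and $111$ violates a clause. It follows that each pair of variables carries both a $0$-clause and a $1$-clause. The two clauses on $\{1,2\}$ give numbers $h,h'$ with

$$u_1(t)>0\ \Rightarrow\ u_2(t+h)=0\ \Rightarrow\ u_1(t+h')=1 .$$

By uniform continuity, there is $\delta>0$ such that $u_1>0$ within distance $\delta$ of every point where $u_1=1$. So each interval on which $u_1=1$ produces another that is longer by $2\delta$. Hence either $u_1\equiv0$, or $u_1=1$ on arbitrarily long intervals.

In both cases, $u_1$ equals some $b\in\{0,1\}$ on arbitrarily long intervals. The $(1-b)$-clauses on $\{1,2\}$ and $\{1,3\}$ then force $u_2=u_3=1-b$ on arbitrarily long common intervals. This violates the $b$-clause on $\{2,3\}$. ∎

### B. Construction of Networks

Every clause system is realized by a network, even though the adversary may choose which nodes to compromise.

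**Theorem 1.** *Let $\Phi$ be a clause system on $F\ge1$ variables, each occurring in some clause. One can construct, in polynomial time, an undirected network whose delays are $0$ and the lags of $\Phi$, with the following property. It has a stalemate, a uniform stalemate, or a static stalemate exactly when $\Phi$ has a solution, a uniformly continuous solution, or a constant solution, respectively.*

*Proof.* The network consists of nodes $a_1,\dots,a_F$ and two cliques $Q_0,Q_1$. For each $b$-clause, with variable set $J$, create $4F+1$ disjoint copies of the following gadget. A *test node* in $Q_b$ is joined to each $a_k$, $k\in J$, with delay $h_k$. It is also joined to $F+1-|J|$ new *partner nodes* in $Q_{1-b}$. The cliques consist of these test and partner nodes, and all other edges have delay zero. Each clique has at least $4F+1$ nodes.

Given a solution, take $\mathcal A=\{a_1,\dots,a_F\}$, $\mathcal S_b=Q_b$, and $u_{a_k}=u_k$. In (2), a partner counts one neighbor, and a test node counts at most $(F+1-|J|)+(|J|-1)=F$.

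Conversely, take any stalemate. A node of $\mathcal S_b$ has at most $2F$ neighbors outside $\mathcal S_b$. Each $a_k$ has more than $2F$ neighbors, all in the cliques, so each $\mathcal S_b$ meets a clique. It then contains all but at most $2F$ nodes of that clique. Hence $\mathcal S_0$ and $\mathcal S_1$ meet different cliques. After exchanging them and replacing $u$ by $1-u$ if necessary, we have $|Q_b\setminus\mathcal S_b|\le2F$ for both $b$.

For each $b$-clause, some copy of its gadget avoids these at most $4F$ exceptional nodes. Its test node lies in $\mathcal S_b$ and its partners lie in $\mathcal S_{1-b}$. Condition (2) at the test node says that $(u_{a_k})_k$ satisfies the clause. Both directions preserve uniform continuity and constancy. ∎

## V. RESILIENT CONSENSUS RESULTS

### A. An Exact Condition

**Theorem 2.** *Let the normal nodes run ARC-P with parameter $F$ on a network with constant delays.*

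*(i) The network is resilient if and only if it has no uniform stalemate.*

*(ii) The network is strongly resilient if it has no stalemate. The converse holds if all differences of delays are integer multiples of one positive number.*

*Proof. (Necessity)* Given a uniform stalemate, let each $k\in\mathcal A$ send $u_k$, and give each normal node $j$ the constant history $u_j$. Apply Lemma 2 to $\mathcal S_0$. By (2), its nodes never receive more than $F$ values above $\bar x[t]\ge0$. So they stay at $0$. Likewise the nodes of $\mathcal S_1$ stay at $1$.

For (ii), write the delays as $\tau_0+hk_{ij}$ with integers $k_{ij}$. If $u$ is a stalemate, so is $t\mapsto u(h\lfloor t/h\rfloor)$. Let the malicious nodes send continuous $[0,1]$-valued signals that differ from these step functions only on a set of measure $\epsilon$. Use the same histories as before. The hypothesis of Lemma 2 for $\mathcal S_0$ now fails on a set of measure at most $|\mathcal E|\epsilon$, and there $\dot{\bar x}\le B$. For $\epsilon<1/(3B|\mathcal E|)$, the nodes of $\mathcal S_0$ stay below $\frac13$. Similarly, those of $\mathcal S_1$ stay above $\frac23$.

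*(Sufficiency)* Suppose an execution does not reach consensus. After an affine change of values, $M[t]\downarrow1$ and $m[t]\uparrow0$. Let $\Omega$ be the set of locally uniform limits $\xi:\mathbb R\to[0,1]^{\mathcal N}$ of translates $x_{\mathcal N}[t_\nu+\cdot\,]$ with $t_\nu\to\infty$. By the Arzelà–Ascoli theorem, $\Omega$ is nonempty and sequentially compact. It is also invariant under translation.

Let $\xi\in\Omega$. Lemma 1 with $y=M[t_\nu+s]$ gives, in the limit,

$$1-\xi_i(t)\ge e^{-B(t-s)}\bigl(1-\xi_i(s)\bigr)\qquad(s\le t).$$

So $\xi_i(t)=1$ implies $\xi_i=1$ on $(-\infty,t]$, and the same holds for the value $0$. Both values are attained by some component in every interval of length $T$. Therefore the sets $\mathcal S_b=\{i:\xi_i\equiv b\}$ are nonempty.

Choose $\xi$ to maximize $|\mathcal S_0|+|\mathcal S_1|$. Then every other component lies in $(0,1)$ at all times. Otherwise it would equal $0$ or $1$ on a left half-line, and a limit point of the translates $\xi(\cdot-\nu)$ would have larger sets.

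For $i\in\mathcal S_b$, let $\phi_i^\nu(t)$ be the $(F+1)$-st largest of the numbers

$$\bigl|\psi(x_j[t_\nu+t-\tau_{ij}])-b\bigr|,\qquad j\in\mathcal V_i,$$

or zero if $|\mathcal V_i|\le F$. Take $b=1$, $\eta>0$, an interval $[s,s']$, and $y=M[t_\nu+s]\ge 1$. Integrating Lemma 1 gives

$$\alpha\eta\cdot\operatorname{meas}\{t\in[s,s']:\phi_i^\nu(t)\ge\eta\}\le B\int_s^{s'}(y-x_i[t_\nu+t])\,dt+x_i[t_\nu+s]-x_i[t_\nu+s'].$$

The right side tends to zero. The case $b=0$ is symmetric. Along a subsequence, therefore, all $\phi_i^\nu$ tend to zero almost everywhere.

If the malicious signals are uniformly continuous, pass to a further subsequence along which each $\psi(x_k[t_\nu+\cdot\,])$, $k\in\mathcal A$, converges locally uniformly. The limit $u_k$ is uniformly continuous. The limit of $\phi_i^\nu$ is continuous and hence zero everywhere. This is (2), so we have a uniform stalemate.

For general continuous signals, let $G$ be the countable additive group generated by the delays. Choose a coset of $G$ on which all $\phi_i^\nu$ tend to zero. A diagonal subsequence gives limits $u_k$ on this coset that satisfy (2) there. Translating them to every other coset gives a stalemate. ∎

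Combining Theorem 2 with Lemma 3 and Proposition 1 gives the following.

**Corollary 1.** *If $F\le3$ or all delays are equal, a network is resilient if and only if its digraph is $(F+1,F+1)$-robust. If $F\le2$ or all delays are equal, the same is true of strong resilience.*

### B. Undecidability

**Theorem 3.** *Consider undirected networks whose graph is $(F+1,F+1)$-robust.*

*(i) Fix two distinct delay values. Given $F$ and a network with these delays, deciding resilience is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem.*

*(ii) Fix $F\ge4$ and an irrational $\gamma>0$. Given a network with delays $p+q\gamma$, specified by nonnegative integers $p,q$, deciding resilience is $\Pi^0_1$-hard.*

The proof passes through a combinatorial problem. A *pair system* consists of a finite alphabet $\Sigma$, an integer $K$, and a set $\mathcal P\subseteq\Sigma\times\Sigma\times\{0,\dots,K\}$ of forbidden triples. It is *proper* if $K\ge3$ and, for every $a\in\Sigma$, the triple $(a,a,h)$ is forbidden exactly when $h\geq1$.

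Given words $x,x'\in\Sigma^{\mathbb Z}$, we say that cell $p$ *holds* the symbols $x_p$ and $x'_p$. The words are *compatible* if there are no $p$ and $(a,a',h)\in\mathcal P$ such that cell $p$ holds $a$ and cell $p+h$ holds $a'$.

**Definition 3.** A **glide** is a chain of words $x^0,\dots,x^N$, $N\ge1$, in which consecutive words are compatible and $x^N_p=x^0_{p+1}$ for all $p$.

Setting $c_{s+pN}=x^s_p$, we can equivalently view a glide as a sequence $(c_s)_{s\in\mathbb Z}$ such that

$$a\in\{c_s,c_{s+1}\},\quad a'\in\{c_{s+hN},c_{s+hN+1}\}\quad\Longrightarrow\quad(a,a',h)\notin\mathcal P. \tag{3}$$

A *Thue system* is a finite set of relations between words over a finite alphabet $\Delta$. We write $w_0\equiv w_1$ if one word can be turned into the other by repeatedly replacing one side of a relation by the other. Given the system and the two words, this question is $\Sigma^0_1$-complete [15].

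**Lemma 4.** *From a Thue system and words $w_0,w_1$, one can compute a proper pair system that has a glide if and only if $w_0\equiv w_1$. In that case it has a glide with $(c_s)$ periodic.*

*Proof.* The idea is that a word can be shifted only by moving a wall, and a wall advances only by turning $w_1$ into $w_0$.

Add three letters to $\Delta$: a blank $\square$, a wall $\#$, and an end marker $\dashv$. A *rule* is one of the following unordered pairs of words, with the shorter word padded on the right by blanks:

- the two sides of a nontrivial relation;
- $\{a\square,\ \square a\}$ for $a\in\Delta\cup\{\dashv\}$;
- the *wall rule* $\{\#\,w_1\dashv,\ \ \square\,\#\,w_0\dashv\}$.

Let $K\ge3$ be the greatest length of a rule. A symbol consists of a letter, a bit, and a *mark*. The marks are *idle*, the *pointers* $1,\dots,K-1$, and, for each rule $\rho=\{l,r\}$, an *open* mark $\rho$ and two *check* marks $(\rho,l)$, $(\rho,r)$. Open and check marks are called *locks*. A lock for $\rho$ in cell $p$ has the *window* $p,\dots,p+|l|-1$. We forbid the following, each of which involves at most two symbols.

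- **(P1)** Locks in distinct cells at distance less than $K$. Two different marks in one cell, unless they are idle and a pointer, idle and a check mark, or a check mark and the open mark of the same rule.
- **(P2)** Pointer $j$ in cell $p$, together with a mark in cell $p-j$ other than the open mark of a rule of length greater than $j$.
- **(P3)** Two symbols with different letters in one cell, if one of them is idle.
- **(P4)** For $0\le j<|l|$: the mark $(\rho,l)$ in cell $p$ together with a letter other than $l_j$ in cell $p+j$; the open mark $\{l,r\}$ in cell $p$ together with a letter outside $\{l_j,r_j\}$ in cell $p+j$.
- **(P5)** The letter $\#$ in both cells $p$ and $p+2$. A symbol in cell $p-1$ and a symbol in cell $p$ with equal bits, if the letter of the latter is not $\#$.

*(If)* Take $\Lambda$ large. Start from the word whose letters repeat the block $\#\,w_0\dashv\square\cdots\square$ of length $\Lambda$, with walls on $\Lambda\mathbb Z$. All marks are idle. The bit of $p$ equals the bit of $p-1$ exactly when $p$ is a wall.

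We apply a rule $l\to r$ simultaneously in all periods by the following steps:

1. Change the first mark of the window from idle to $(\rho,l)$, and then to $\rho$.
2. Give each later cell of the window its offset as a pointer.
3. Rewrite the letters one at a time from right to left.
4. Clear the pointers. Then change the first mark to $(\rho,r)$, and then to idle.

For the wall rule, we also flip the bit of the first cell just before rewriting its letter. At that moment the first two cells both carry $\#$, so (P5) permits the flip. Every step joins compatible words, and the stated relation between bits and walls is restored at the end.

Since $w_0\equiv w_1$ and $\Lambda$ is large, the first two kinds of rules turn $w_0$ into $w_1$. The wall rule then restores $w_0$ and moves every wall one cell to the right. Repeat this $\Lambda+1$ times. The letters are now shifted right by one. The bits have been flipped twice on $\Lambda\mathbb Z$ and once elsewhere, which is also a right shift by one. The reversed chain is a periodic glide.

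*(Only if)* Take a glide. Fix one side of each rule. Decode a word $x$ into a word $\hat x$ of letters by overwriting the window of each open mark with the fixed side.

Let $x,x'$ be compatible. By (P1), the windows of their locks are disjoint, except that both words may have locks for the same rule in the same cell. By (P2), all marks outside these windows are idle, so the letters there agree by (P3). Inside a window, each of $\hat x,\hat x'$ spells a side of the rule. This holds by definition for a word with the open mark. If a word lacks the open mark, the first cell holds a check mark by (P1), and (P4) applies. Thus $\hat x'$ arises from $\hat x$ by applying rules in disjoint windows.

Suppose $\hat x^0$ has no wall. Then no $\hat x^s$ has one, and by (P4) no $x^s$ contains the letter $\#$. By (P5), adjacent cells never hold a common bit. So the bits alternate and never change along the chain. This contradicts $x^N_p=x^0_{p+1}$. Hence there is a wall.

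Now assume $w_0\not\equiv w_1$. Call a wall *ready* if the next letter from $\{\#,\dashv\}$ to its right exists and is $\dashv$, and the word between them, with blanks deleted, is equivalent to $w_1$. Give a wall in cell $p$ the *score* $p+1$ if it is ready, and $p$ otherwise.

The wall rule exchanges a ready wall in cell $p$ with an unready wall in cell $p+1$. No rule affects positions of walls or readiness in any other way. So $\hat x^0$ and $\hat x^N$ have the same set of scores. This nonempty set is therefore invariant under a shift by one, and equals $\mathbb Z$.

A ready wall in cell $p$ would make the score $p$ impossible, because a wall in cell $p-1$ would be unready. So no wall is ready, and every letter of $\hat x^0$ is $\#$. Each side of each rule contains another letter. Hence $x^0$ has no open mark and all its letters are $\#$, contradicting (P5).

*(Properness)* Delete the symbols $a$ with $(a,a,0)\in\mathcal P$, which cannot be used. Add to each symbol a color in $\{0,1\}\times\mathbb Z_{K+1}$, and forbid equal colors at distances $1,\dots,K$. A colored glide projects to a glide. Conversely, given a glide, color cell $p$ with $(0,p)$ throughout. Then append two copies of the last word, with cell $p$ colored $(1,p)$ and $(0,p+1)$, respectively. ∎

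**Lemma 5.** *From a proper pair system, one can compute a clause system with lags in $\{0,1\}$ and no constant solution, which has a uniformly continuous solution if and only if there is a glide.*

*Proof.* Use variables $v_{a,j}$ for $a\in\Sigma$ and $0\le j\le2K$, and the clauses

$$\begin{aligned}
&\textstyle\bigvee_{a}\ v_{a,0}(t)=1,\\
&v_{a,2j}(t)=0\ \vee\ v_{a,2j+1}(t)=0 &&(0\le j<K),\\
&v_{a,2j+1}(t-1)=1\ \vee\ v_{a,2j+2}(t)=1 &&(0\le j<K),\\
&v_{a,2h}(t)=0\ \vee\ v_{a',0}(t)=0 &&((a,a',h)\in\mathcal P).
\end{aligned}$$

In any solution, $v_{a,0}(t)>0$ implies $v_{a,2h}(t+h)>0$. So $v_{a,0}(t)>0$ and $v_{a',0}(t+h)>0$ imply $(a,a',h)\notin\mathcal P$. By properness, no solution is constant.

Given a uniformly continuous solution, choose $N$ so that each variable changes by less than $1$ over time $1/N$. Choose $c_s$ with $v_{c_s,0}(s/N)=1$. The variables $v_{a,0}$ for $a\in\{c_s,c_{s+1}\}$ are both positive at time $s/N$, which gives (3).

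Conversely, given a glide, let $f_a$ interpolate linearly the values $f_a(s/N)=\mathbf 1[c_s=a]$. Then $\max_af_a\ge\frac12$. Put $g_j(y)=\psi((4K+2)y-2K+j)$ for $0\le j\le2K$. We have $g_0(\frac12)=1$ and $g_j(0)=0$, and $g_j(y)>0$ implies $g_{j+1}(y)=1$. By these facts and (3),

$$v_{a,2j}(t)=g_{2j}(f_a(t-j)),\qquad v_{a,2j+1}(t)=1-g_{2j+1}(f_a(t-j))$$

is a Lipschitz solution. ∎

To use only four variables, we encode each symbol as the position of an edge in a carrier wave.

**Lemma 6.** *Let $\gamma>0$ be irrational. From a proper pair system, one can compute a clause system on four variables, with lags $p+q\gamma$ for nonnegative integers $p,q$, and with no constant solution. A uniformly continuous solution yields a glide, and a periodic glide yields a Lipschitz solution.*

*Proof.* Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. Put $z_a=10\cdot4^a$, $H=z_{|\Sigma|}+2$, and $L=24H$. Call $d\in\mathbb Z_L$ *$h$-admissible* if it is within $2$, modulo $L$, of $z_{a'}-z_a$ for some $(a,a',h)\notin\mathcal P$.

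For $i\in\mathbb Z_L$, represented in $\{0,\dots,L-1\}$, write $U_k(t,i)=u_k(t+i\gamma)$ for $1\le k\le4$. For $j\in\{1,2\}$, write $Y_j(t,i)=U_j(t,i)$ and $X_j(t,i)=U_{j+2}(t,i+9H)$. Impose the following for all $i,i'\in\mathbb Z_L$, all distinct $k,k',k''$, all $j,j'\in\{1,2\}$, and $0\le h\le K$.

- **(C1)** $U_k(t,i)=0\ \vee\ U_{k'}(t,i+12H)=0$.
- **(C2)** $U_k(t,i)=1\ \vee\ U_{k'}(t,i+8H)=1\ \vee\ U_{k''}(t,i+16H)=1$.
- **(C3)** $X_1(t,i)=0\ \vee\ Y_j(t,i+20H)=0$.
- **(C4)** $X_{j'}(t,i+1)=1\ \vee\ Y_j(t,i+1)=1\ \vee\ Y_{3-j}(t,i+20H)=1$.
- **(C5)** $X_1(t,i)=0\ \vee\ Y_1(t,i+1)=0\ \vee\ X_2(t+h,i')=0\ \vee\ Y_2(t+h,i'+1)=0$, whenever $i'-i$ is not $h$-admissible.

Replacing $t$ by $t-K-L\gamma$ puts these clauses in the required form. A constant solution would have at most one nonzero variable by (C1), contradicting (C2).

*Step 1: every solution has an edge at every time.* Fix $t$. Call $i$ *empty* if all four $U_k(t,i)$ are $0$, *rich* if at least two are $1$, and *full* if all four are $1$. By (C1), if $i$ is rich then $i+12H$ is empty. One of $0,8H,16H$ is rich, since otherwise we could pick three distinct variables violating (C2). So some $i$ is empty.

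Suppose neither $i+8H$ nor $i+16H$ is full. By (C2), exactly one variable differs from $1$ at these two indices, and it is the same variable at both. Both indices are then rich, so $i+20H$ and $i+4H$ are empty. By (C2), $i+12H$ is full. In all cases a full index exists, and so $X_1=X_2=1$ at some index.

If $X_1=X_2=1$ at $i$, then (C3) and (C4) show that either $X_1=X_2=1$ or $Y_1=Y_2=1$ at $i+1$. By (C1), the first alternative cannot hold all around $\mathbb Z_L$. Hence there is an *edge*: an index $\pi$ with $X_1=X_2=1$ at $\pi$ and $Y_1=Y_2=1$ at $\pi+1$.

*Step 2: decoding a glide.* Given a uniformly continuous solution, choose $N\ge3$ so that each $u_k$ changes by less than $1$ over time $1/N$. Let $\pi_s$ be an edge at time $s/N$, and put

$$I_s=\{s+pN+\varepsilon:\ 0\le p\le K,\ \varepsilon\in\{0,1\}\}.$$

Let $\sigma=s+pN+\varepsilon$ and $\sigma'=s+p'N+\varepsilon'$ belong to $I_s$, with $p\le p'$. Clause (C5) at time $s/N+p$ shows that $\pi_{\sigma'}-\pi_\sigma$ is $(p'-p)$-admissible.

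For $d$ within $2$ of $z_{a'}-z_a$ modulo $L$, put $r(d)=\mathbf e_{a'}-\mathbf e_a\in\mathbb Z^\Sigma$. A sum of at most three of the numbers $z_a$ determines its terms, and distinct such sums differ by at least $10$ modulo $L$. So $r$ is well defined, and $r(d+d')=r(d)+r(d')$ whenever all three are defined. Consequently there are points $\omega_\sigma\in\mathbb Z^\Sigma$, $\sigma\in I_s$, with $\omega_{\sigma'}-\omega_\sigma=r(\pi_{\sigma'}-\pi_\sigma)$. By properness, points with different $p$ are distinct.

Translate one point to the origin. The nonzero points have the form $\mathbf e_{a'}-\mathbf e_a$. Any two of them share $a$ or share $a'$, since their difference also has this form. It follows that all share $a$ or all share $a'$. Thus there are a sign $\kappa$ and labels $c_\sigma\in\Sigma$ with

$$r(\pi_{\sigma'}-\pi_\sigma)=\kappa\,(\mathbf e_{c_{\sigma'}}-\mathbf e_{c_\sigma})\qquad(\sigma,\sigma'\in I_s).$$

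On any subset of $I_s$ containing three distinct points, this equation determines $\kappa$ and the labels. Since $K\ge3$, both $I_s\cap I_{s+1}$ and $I_s\cap I_{s+N}$ are such subsets. Hence $\kappa$ and the labels do not depend on $s$.

If $\kappa=1$, admissibility shows that $(c_s)$ satisfies (3). Here equal labels occur only when $p=p'$, and $(a,a,0)\notin\mathcal P$. If $\kappa=-1$, the sequence $(c_{-s})$ satisfies (3).

*Step 3: encoding a periodic glide.* For $t\in[s/N,(s+1)/N]$, write $\{c_s,c_{s+1}\}=\{a,a'\}$ with $a\le a'$, and set

$$g(t,\theta)=\max\bigl\{\psi(\min\{\theta-z_a,\ y(t)-\theta\}),\ \psi(\theta-z_{a'})\bigr\}.$$

Here $y$ is linear in $t$, equal to $z_{a'}+2$ at the endpoint labeled $a$ and to $z_a$ at the other endpoint. Then $g(s/N,\theta)=\psi(\theta-z_{c_s})$, so $g$ is Lipschitz and periodic in $t$. It is $0$ for $\theta\le0$ and $1$ for $\theta\ge H$. Inspecting the two terms gives

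$$g(t,\theta)<1\ \text{ and }\ g(t,\theta+1)>0\quad\Longrightarrow\quad|\theta-z_a|<1\ \text{ or }\ |\theta-z_{a'}|<1. \tag{4}$$

For $|\theta|\le12H$, define

$$Y=\min\{\psi(2g),\psi(20H-2\theta)\},\qquad X=\min\{\psi(2-2g),\psi(20H+2\theta)\},$$

and extend both with period $L$ in $\theta$. Modulo $L$, they have these properties:

- $Y$ vanishes outside $(0,10H)$ and equals $1$ on $[H,10H-\frac12]$.
- $X$ vanishes outside $(-10H,H)$ and equals $1$ on $[-10H+\frac12,0]$.
- $\max\{X,Y\}=1$ on $[-10H+\frac12,10H-\frac12]$.

Let $W_1=W_2=Y$ and $W_3(t,\theta)=W_4(t,\theta)=X(t,\theta-9H)$. We claim that (C1)–(C5) hold for every real $\theta$ when $U_k(t,i)$ is read as $W_k(t,\theta+i)$.

Each $W_k$ equals $1$ on $[H,9H]$ and vanishes outside $(-H,10H)$, which gives (C1) and (C2). If $X(t,\theta)>0$, then $\theta+20H\in(10H,21H)$, which gives (C3). If neither $X$ nor $Y$ equals $1$ at $\theta+1$, then $\theta+20H\in(6H-\frac32,10H-\frac12)$ modulo $L$, which gives (C4). Finally, $X(t,\theta)>0$ and $Y(t,\theta+1)>0$ imply the hypothesis of (4). So (C5) follows from (3) and (4).

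Let $P$ be a period of the $W_k$ in $t$. By Kronecker's theorem, there is $\lambda$ with $(\lambda,\lambda\gamma)$ arbitrarily close to $(1,0)$ modulo $P$. There is also $\mu$ with $(\mu,\mu\gamma)$ arbitrarily close to $(0,1)$ modulo $L$. Put

$$u_k(t)=\psi\bigl(3W_k(\lambda t,\mu t)-1\bigr).$$

For sufficiently close approximations, $W_k(\lambda t+h,\mu t+i)=b\in\{0,1\}$ implies $u_k(t+h+i\gamma)=b$, for all $t$, $0\le h\le K$, and $0\le i<L$. So $u$ is a Lipschitz solution. ∎

*Proof of Theorem 3.* Apply Lemma 4, followed by Lemma 5 for (i) or Lemma 6 for (ii). In (ii), add $F-4$ further variables, each with the clause $u_k(t)=0$. Then apply Theorem 1. In (i), change the delays $0,1$ to the prescribed values. The graph is $(F+1,F+1)$-robust by Lemma 3. By Theorem 2, the network is resilient exactly when $w_0\not\equiv w_1$. This proves both hardness claims.

It remains to show that non-resilience is recursively enumerable in (i). Normalize the delays to $0,1$. There are finitely many choices of $\mathcal A,\mathcal S_0,\mathcal S_1$, each giving a clause system. Such a system has a uniformly continuous solution exactly when, for some $N$, there are Boolean sequences $c_k(s)$ with the following property: for each $s$, each $b$-clause has a variable $k$ with

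$$c_k(s-Nh_k)=c_k(s+1-Nh_k)=b.$$

In one direction, choose $N$ so that each $u_k$ changes by less than $\frac12$ over time $1/N$, and round the samples $u_k(s/N)$. In the other, interpolate linearly. For each $N$, the existence of such sequences amounts to finding a cycle in a finite graph of windows. ∎

The attacks in these reductions are Lipschitz, and ARC-P commutes with scaling of the values. The hardness claims therefore persist if the malicious nodes obey any prescribed positive speed limit. Part (i) also shows that the resilient networks are not recursively enumerable. Hence no family of finite, algorithmically checkable certificates, graph-theoretic or of Lyapunov type, can certify exactly these networks.

### C. Adversaries Without Uniform Continuity

**Theorem 4.** *Fix two distinct delay values. Given $F$ and a network with these delays, deciding strong resilience is PSPACE-complete. It remains so for undirected networks.*

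*Proof.* Normalize the delays to $0,1$. By Theorem 2, we must decide whether a stalemate exists. We may round its signals on $\mathcal A$ to Boolean values and take them constant on each interval $[s,s+1)$. For fixed $\mathcal A,\mathcal S_0,\mathcal S_1$, condition (2) is then a relation between consecutive vectors in $\{0,1\}^{\mathcal A}$. A stalemate exists exactly when one of these relations has a cycle. This is decidable in nondeterministic polynomial space, and hence in PSPACE.

For hardness we use periodic satisfiability, which is PSPACE-complete [17]. Given a CNF formula $\varphi(p,p')$ in two Boolean vectors, it asks for a bi-infinite sequence with $\varphi(p(s-1),p(s))$ true for all $s$.

For each coordinate $k$, use four variables $y_k^1,\dots,y_k^4$. Place a $0$-clause and a $1$-clause with zero lags on each consecutive pair. This forces Boolean values with $y_k^1=1-y_k^2=y_k^3=1-y_k^4$. Turn each clause of $\varphi$ into a $1$-clause by replacing $p_k,\neg p_k,p'_k,\neg p'_k$ with $y_k^1(t-1),y_k^2(t-1),y_k^3(t),y_k^4(t)$, respectively. The resulting system is solvable exactly when the sequence exists. Now apply Theorem 1. ∎

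## VI. EXAMPLES

Two small clause systems show that both bounds on $F$ in Corollary 1 are sharp. In each case the delays can be scaled to be arbitrarily small.

*Three adversaries.* Place a $0$-clause and a $1$-clause on each of the pairs $(u_1(t),u_2(t))$, $(u_2(t),u_3(t))$, and $(u_3(t),u_1(t-1))$. The solutions are Boolean and satisfy $u_1(t)=1-u_1(t-1)$. A square wave gives a solution, but no continuous solution exists. The network from Theorem 1 is therefore $(4,4)$-robust and resilient, but not strongly resilient.

*Four adversaries.* For $k<k'<k''$ in $\{1,2,3,4\}$, impose

$$u_k(t)=1\ \vee\ u_{k'}(t-2)=1\ \vee\ u_{k''}(t-4)=1.$$

For $k<k'$, impose $u_k(t)=0\vee u_{k'}(t-3)=0$. There is no constant solution. However, all four variables can be the trapezoidal wave of period $6$ that equals $1$ on $[0,2]$ and vanishes outside $(-\frac12,\frac52)$. The resulting network is $(5,5)$-robust and is not resilient.

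## VII. DISCUSSION

Table I summarizes the results. Uniform continuity has no effect on the answer when all delays are equal. With two delay values, it separates an undecidable problem from a decidable one. It requires the adversaries to act on some positive time scale without saying which, and so lets a delay line store a word of any finite length.

**Table I.** Resilience of continuous-time ARC-P under the $F$-total malicious model.

| Delays and scope | Uniformly continuous signals | Continuous signals |
|---|---|---|
| Equal delays, any $F$ | $(F+1,F+1)$-robustness ([1] for zero delay) | $(F+1,F+1)$-robustness |
| Any constant delays, $F\le2$ | $(F+1,F+1)$-robustness | $(F+1,F+1)$-robustness |
| Any constant delays, $F=3$ | $(4,4)$-robustness | robustness is not sufficient |
| Delays $p+q\sqrt2$, fixed $F\ge4$ | undecidable | not settled here |
| Two delay values, $F$ in the input | $\Pi^0_1$-complete | PSPACE-complete |

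The two restrictions in Theorem 3 cannot be imposed together. With fixed $F$ and two fixed delay values, only finitely many clause systems arise, so the problem is decidable. We leave open the case of fixed $F\ge4$ with integer delays, and the decidability of strong resilience with incommensurate delays.

Our undecidability results concern exactly specified delays. They do not conflict with sufficient conditions that hold for all bounded delays [6]–[8]. They show that, from four adversaries on, every decidable sufficient condition must reject some resilient networks.
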